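# Joint IDA with Background Knowledge: Checking Pairs of Treatments Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which parental sets several treatments can have simultaneously, given a Markov equivalence class and background knowledge. Local rules are known for one treatment, whereas general treatment sets have been handled by checking each candidate against the whole graph. For any number of treatments and any consistent mixture of direct, ancestral and non-ancestral information, we prove that parental sets are jointly valid if and only if each is valid under the knowledge and every two are valid without it. This gives an explicit orientation rule. Its only additional non-local input is one critical set for each ordered pair of treatments, and we show that this input is necessary. All valid choices can then be listed with a polynomial delay that does not depend on the size of the graph. Furthermore, we determine when pairs suffice in the presence of hidden variables. They do under arbitrary direct causal information, but need not under a single ancestral or a single non-ancestral claim.

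## 1 INTRODUCTION

Observational data usually determine a causal directed acyclic graph (DAG) only up to a Markov equivalence class, represented by a completed partially directed acyclic graph (CPDAG). The IDA method (Maathuis et al., 2009) therefore reports all possible effects of a treatment, one for each possible parental set. It is fast because a parental set can be checked inside the neighborhood of the treatment. Fang & He (2020, Theorem 1) showed that a local check survives the addition of direct causal information, and they reduced non-ancestral information to that case. Fang et al. (2022, Theorem 11) covered ancestral information as well. These results all concern one treatment.

With several treatments, individually valid parental sets may be incompatible. Nandy et al. (2017) handled this by orienting entire chain components. Perković et al. (2017) and Guo & Perković (2021) rely on the propagation rules of Meek (1995), and Fang et al. (2022) on a global consistency test. The closest result that we know of is due to Teh (2026, Lemma 23). It extends the rule of Fang and He to mutually adjacent treatments whose parental sets have a particular nested form. It is also known that orientations obtained from different interventions combine without further propagation (Ghassami et al., 2018; Choo & Shiragur, 2023). That statement assumes a common underlying DAG, whose existence is the question here.

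With hidden variables, Wang et al. (2023) test the local structures of several vertices one after another, updating the graph after each. Wang & Zhou (2026) showed that deciding whether two given arrowheads can occur together is NP-hard.

Our contributions are as follows.

- We extend the orientation rule of Fang and He to arbitrary treatment sets and all three types of knowledge (Theorem 1). Only pairs of treatments interact, and their interaction does not involve the knowledge.
- We identify the non-local information that a joint rule needs (Proposition 1), and give a listing algorithm whose delay depends only on local quantities (Theorem 2).
- We prove that pairs also suffice for maximal ancestral graphs with direct causal information (Theorem 3), and that this fails for each of the other two types of knowledge (Proposition 2).

## 2 PRELIMINARIES

This section fixes notation and recalls the results we build on.

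### 2.1 CAUSAL GRAPHICAL MODELS

We write $pa$, $an$ and $de$ for parents, ancestors and descendants. Every vertex is its own ancestor and descendant. A vertex set is *complete* if its elements are pairwise adjacent. A *chord* of a path is an edge between two non-consecutive vertices.

Let $\mathcal G^*$ be a CPDAG and $\mathcal C$ its undirected subgraph. The neighbors of $V$ in $\mathcal C$ are its *siblings*, denoted by $sib(V)$. We write $\mathcal C[\mathbf A]$ for the subgraph induced by $\mathbf A$, and $\mathcal C-\mathbf A$ for the subgraph induced by the remaining vertices. The graph $\mathcal C$ is chordal. The DAGs represented by $\mathcal G^*$ are exactly those obtained by orienting $\mathcal C$ without directed cycles or v-structures (Meek, 1995; Andersson et al., 1997).

### 2.2 INTERPRETING BACKGROUND KNOWLEDGE

A background knowledge set $\mathcal B$ consists of *direct* claims ($U$ is a parent of $V$), *ancestral* claims ($U$ is an ancestor of $V$) and *non-ancestral* claims ($U$ is not an ancestor of $V$). We assume that $\mathcal B$ is *consistent*, meaning that the set $[\mathcal G^*,\mathcal B]$ of represented DAGs satisfying it is non-empty. The maximal PDAG $\mathcal H$ directs precisely the edges on which all these DAGs agree. It can be computed in polynomial time (Fang et al., 2022).

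The *critical set* of $U$ with respect to $V$ consists of the neighbors of $U$ that lie on chordless partially directed paths from $U$ to $V$.

**Lemma 1 (Fang & He, 2020, Lemma 2)** *In a DAG represented by $\mathcal G^*$, a vertex $U$ is not an ancestor of $V\neq U$ if and only if its critical set with respect to $V$ in $\mathcal G^*$ consists of parents of $U$.*

Hence $\mathcal B$ is equivalent to a set of *clauses* $(V,\mathbf F)$, each stating that $\mathbf F\not\subseteq pa(V)$. These are the direct causal clauses of Fang et al. (2022). Since the directed edges of $\mathcal G^*$ are fixed, we may assume $\mathbf F\subseteq sib(V)$.

We call $\mathbf R\subseteq sib(V)$ *admissible for $V$* if it is complete in $\mathcal C$ and contains the set $\mathbf F$ of no clause $(V,\mathbf F)$. Subsets of admissible sets are admissible.

### 2.3 CAUSAL INFERENCE

Let $\mathbf X$ be a set of $k\ge1$ treatments and $Y\notin\mathbf X$ a target. For a positive density, the truncated factorization gives

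$$f(y\mid do(\mathbf x))=\int \frac{f(y,\mathbf x,\mathbf w)}{\prod_{X\in\mathbf X}f(x\mid pa(x))}\,d\mathbf w, \tag{1}$$

where $\mathbf W$ collects the parents of treatments outside $\mathbf X\cup\{Y\}$. The joint effect thus depends on the DAG only through the parental sets of the treatments.

A *candidate* is a tuple $(\mathbf S_X)_{X\in\mathbf X}$ with $\mathbf S_X\subseteq sib(X)$. A DAG $\mathcal G$ *realizes* it if $pa(X,\mathcal G)=pa(X,\mathcal G^*)\cup\mathbf S_X$ for every $X\in\mathbf X$. It is *valid under $\mathcal B$* if some DAG in $[\mathcal G^*,\mathcal B]$ realizes it. We use the same terms for subtuples.

Without knowledge, a single set is valid exactly when it is complete (Maathuis et al., 2009, Lemma 3.1). With direct and non-ancestral information, it must agree with $\mathcal H$ and create neither a new v-structure nor a directed triangle at $X$ (Fang & He, 2020). In general, the following test applies.

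**Lemma 2** *A set $\mathbf S\subseteq sib(X)$ is valid for $X$ under $\mathcal B$ if and only if*

*(i) $pa(X,\mathcal H)\cap sib(X)\subseteq\mathbf S$;*

*(ii) $\mathbf S$ is admissible for $X$; and*

*(iii) $sib(X)\setminus\mathbf S$ has an ordering $W_1,\dots,W_r$ such that $sib(W_i)\cap(\mathbf S\cup\{X,W_1,\dots,W_{i-1}\})$ is admissible for $W_i$ for every $i$.*

In substance, Lemma 2 is the local rule of Fang et al. (2022, Theorem 11). Appendix A.1.1 proves it in the form used here.

## 3 INCORPORATING MULTIPLE TREATMENTS

In this section, we give the orientation rule for joint interventions and use it to list their possible effects.

### 3.1 JOINTLY VALID ORIENTATION RULES

The following example shows two obstacles.

**Example 1** *Let $\mathcal G^*$ consist of the path $A-B-Z$ and a vertex $X$ joined to all three. The sets $\mathbf S_X=\{A\}$ and $\mathbf S_Z=\{X\}$ are individually valid. Together they prescribe $A\to X\to Z\to B$ and $X\to B$, which contains no v-structure and no directed cycle. Yet the last edge cannot be oriented: $A\to B$ creates a v-structure, and $B\to A$ creates a cycle.*

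*Next, let $\mathcal G^*$ be a long undirected path with endpoints $X$ and $Z$. The candidate $(\emptyset,\emptyset)$ is invalid, but becomes valid if the middle edge is deleted. So no neighborhood of bounded radius decides joint validity.*

For treatments $X$ and $Z$ that are not siblings, let $\mathbf K(X,Z)$ be the critical set of $X$ with respect to $Z$ in $\mathcal C$. It is empty when they lie in different components of $\mathcal C$.

**Theorem 1** *Let $\mathcal B$ be any set of direct, ancestral and non-ancestral claims consistent with a CPDAG $\mathcal G^*$. For any treatment set $\mathbf X$ and any candidate $(\mathbf S_X)_{X\in\mathbf X}$, statements (1)–(3) are equivalent.*

*(1) The candidate is valid under $\mathcal B$.*

*(2) Each $\mathbf S_X$ is valid under $\mathcal B$, and each pair $(\mathbf S_X,\mathbf S_Z)$ is valid without background knowledge.*

*(3) Each $\mathbf S_X$ passes the test of Lemma 2, and all distinct $X,Z\in\mathbf X$ satisfy the following.*

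- *(a) If $X$ and $Z$ are not siblings, then $\mathbf K(X,Z)\subseteq\mathbf S_X$ or $\mathbf K(Z,X)\subseteq\mathbf S_Z$.*
- *(b) If they are siblings, then exactly one of $X\in\mathbf S_Z$ and $Z\in\mathbf S_X$ holds. If $X\in\mathbf S_Z$, then every path from $Z$ to $\mathbf S_X$ in $\mathcal C[sib(X)]$ contains a vertex of $\mathbf S_Z$.*

Appendix A.1 contains the proof. For $k=1$ the pair conditions disappear, leaving the known single-treatment rule. In Example 1, the first candidate violates (b) and the second violates (a).

The theorem says that background knowledge can remove parental sets of individual treatments, but cannot create a conflict among those that remain. This is a property of whole parental sets and is false for single edges. In a triangle with knowledge $A\to B$, each of $B\to C$ and $C\to A$ is possible. They can occur together without the knowledge, but not with it.

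Beyond the input to the single-treatment test, statement (3) uses only the sets $\mathbf K(X,Z)$. The next result, proved in Appendix A.2, shows that no coarser summary of the rest of the graph is enough.

**Proposition 1** *Suppose that two CPDAGs have the same graph $\mathcal C[\{X\}\cup sib(X)]$ for every $X\in\mathbf X$. They have the same valid candidates without background knowledge if and only if they have the same sets $\mathbf K(X,Z)$.*

### 3.2 ESTIMATING JOINT CAUSAL EFFECTS

Once the sets of some treatments are fixed, conditions (a) and (b) confine the set of the next treatment between a lower and an upper bound. This leads to Algorithm 1.

**Algorithm 1** Listing possible joint effects

**Require:** A CPDAG $\mathcal G^*$, consistent knowledge $\mathcal B$, treatments $X_1,\dots,X_k$, a target $Y$.
**Ensure:** One effect for each valid candidate.

```
1: compute the clauses, H, and the sets K(X_i, X_j),
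2: call Extend(1).

Extend(i):
3: if i = k+1, output (S_1, ..., S_k) and its effect by Equation (1), and return,
4: compute L and U such that (a) and (b) hold between X_i and
   all earlier treatments exactly when L ⊆ S_i ⊆ U,
5: for each S_i with L ⊆ S_i ⊆ U that passes Lemma 2, call Extend(i+1).
```

Let $d\ge1$ bound the number of siblings of a treatment. Let $\ell$ bound, for each treatment $X$, the total size of the clauses lying inside $\{X\}\cup sib(X)$.

**Theorem 2** *Algorithm 1 outputs each valid candidate exactly once, and no other candidate. Line 1 takes polynomial time. Afterwards, apart from evaluating Equation (1), the candidates can be produced with delay $O(k^2d^2+kd(d^3+\ell))$.*

The implementation and proof are in Appendix A.3. A delay polynomial in the size of the whole graph can already be obtained from global consistency tests. Here the size of the graph affects only line 1.

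## 4 INCORPORATING HIDDEN VARIABLES

We now allow hidden variables, but no selection bias, and ask whether pairs still suffice.

### 4.1 JOINTLY VALID LOCAL STRUCTURES

Graphs in this section have edges $\to$ and $\leftrightarrow$, with at most one edge between two vertices. We write $U\ast\!\!\to V$ for an edge with an arrowhead at $V$. A graph is *ancestral* if $U\ast\!\!\to V$ implies that $V$ is not an ancestor of $U$.

A *collider path* is a path with at least one interior vertex such that both of its edges at every interior vertex have arrowheads there. It is *inducing* if every interior vertex is an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral graph with no inducing path between non-adjacent vertices. Equivalently, any two non-adjacent vertices are m-separated by some set (Richardson & Spirtes, 2002, Theorem 4.2).

Let $\mathfrak M$ be a Markov equivalence class of MAGs, whose elements we call *members*. A direct claim now requires a given directed edge of the MAG. The role of the parental set is played by the *local structure*: a member *realizes* $\mathbf P_X$ if $\mathbf P_X=\{V:V\ast\!\!\to X\}$ in that member.

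**Theorem 3** *Let $\mathcal B_d$ be any set of direct claims consistent with $\mathfrak M$. For any treatment set $\mathbf X$ and any sets $(\mathbf P_X)_{X\in\mathbf X}$, statements (1) and (2) are equivalent.*

*(1) Some member satisfies $\mathcal B_d$ and realizes all the sets $\mathbf P_X$.*

*(2) Each $\mathbf P_X$ is realized by a member satisfying $\mathcal B_d$, and each pair $(\mathbf P_X,\mathbf P_Z)$ is realized by a member, which need not satisfy $\mathcal B_d$.*

The proof, in Appendix A.4, is independent of Theorem 1. Each pair can be tested in polynomial time by the method of Wang et al. (2023). The resulting table of compatible pairs serves every $\mathcal B_d$.

### 4.2 OTHER TYPES OF BACKGROUND KNOWLEDGE

Neither of the other two types of claims can be added to Theorem 3, even if the pairs are also required to satisfy the knowledge.

**Proposition 2** *(1) For every $k\ge3$, there are a class $\mathfrak M$, one ancestral claim and $k$ local structures such that any $k-1$ of them, but not all $k$, are realized by a member satisfying the claim.*

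*(2) The same holds for $k=3$ with one non-ancestral claim.*

The constructions are given in Appendix A.5. Part (2) contrasts with Lemma 1, by which non-ancestral information about a DAG reduces to direct information.

## 5 CONCLUDING REMARKS

We have extended the local orientation rule of IDA with background knowledge from one treatment to any number. Without hidden variables, joint validity reduces to single treatments and pairs for all three types of knowledge. With hidden variables, direct information is the only one of the three types for which this reduction always holds.

The results are theoretical, and we report no experiments. The number of valid candidates can be exponential, and different candidates may give the same effect. With hidden variables, local structures need not determine an effect, so Theorem 3 concerns the orientation step only. Whether it extends to selection bias is left open.

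## References

Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics*, 25(2), 1997.

Bernstein, D., Saeed, B., Squires, C., and Uhler, C. Ordering-based causal structure learning in the presence of latent variables. In *AISTATS*, 2020.

Carr, M. and Devadoss, S. L. Coxeter complexes and graph-associahedra. *Topology and its Applications*, 153(12), 2006.

Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. In *AISTATS*, 2023.

Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Fang, Z. and He, Y. IDA with background knowledge. In *UAI*, 2020.

Fang, Z., Zhao, R., Liu, Y., and He, Y. On the representation of pairwise causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.

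Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. In *ICML*, 2018.

Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *The Annals of Statistics*, 37(6A), 2009.

Meek, C. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

Nandy, P., Maathuis, M. H., and Richardson, T. S. Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. *The Annals of Statistics*, 45(2), 2017.

Perković, E., Kalisch, M., and Maathuis, M. H. Interpreting and using CPDAGs with background knowledge. In *UAI*, 2017.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *The Annals of Statistics*, 30(4), 2002.

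Teh, K. Z. Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880, 2026.

Venkateswaran, A. and Perković, E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 322, 2023.

Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16), 2008.

Zhao, H., Zheng, Z., and Liu, B. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48(4), 2005.

# Supplementary Material

## A PROOFS

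### A.1 PROOF OF THEOREM 1

In Appendices A.1–A.3, adjacency, paths, parents and descendants refer to $\mathcal C$ and its orientations, unless another graph is named. Call an orientation of $\mathcal C$ *admissible* if it is acyclic and every vertex has an admissible parental set. By Section 2, these orientations correspond to the DAGs in $[\mathcal G^*,\mathcal B]$.

For $\mathbf S\subseteq sib(X)$, let $D(X,\mathbf S)$ be the component of $X$ in $\mathcal C-\mathbf S$. Every vertex outside this component that has a neighbor in it belongs to $\mathbf S$.

#### A.1.1 Technical Lemmas

The first lemma is a standard consequence of the absence of v-structures.

**Lemma 3** *In an acyclic orientation of $\mathcal C$ without v-structures, $pa(X)=\mathbf S$ implies $de(X)=D(X,\mathbf S)$.*

*Proof.* A directed path from $X$ avoids $\mathbf S$ by acyclicity. Conversely, a shortest path in $\mathcal C-\mathbf S$ from $X$ to another vertex is chordless, and its first edge points away from $X$. As there are no v-structures, so does every later edge. □

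*Proof of Lemma 2.* If an admissible orientation realizes $\mathbf S$, then (i) and (ii) hold. A topological order gives (iii), because the set listed there is then a subset of $pa(W_i)$.

Conversely, assume (i)–(iii) and put $D=D(X,\mathbf S)$. Then $D$ consists of $X,W_1,\dots,W_r$ and some components $T$ of $\mathcal C-(\{X\}\cup sib(X))$. Each such $T$ has a neighbor $W\in sib(X)\setminus\mathbf S$. By (i), some admissible orientation $\mathcal G_T$ has $X\to W$, and Lemma 3 gives $T\subseteq de(X,\mathcal G_T)$. In $\mathcal G_T$, no edge points from $T$ to a sibling $V$ of $X$. Indeed, $X\to V$ would then give a v-structure, and $V\to X$ a cycle.

Fix any admissible orientation $\mathcal G$. Orient $\mathcal C$ along the following order: first the vertices outside $D$, in a topological order of $\mathcal G$; then $X,W_1,\dots,W_r$; then each $T$, in a topological order of $\mathcal G_T$. A vertex outside $D$ receives a subset of its parents in $\mathcal G$. The vertex $X$ receives $\mathbf S$, and $W_i$ receives the set in (iii). A vertex of $T$ receives its parents in $\mathcal G_T$. All these sets are admissible. □

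**Lemma 4** *Let $\mathcal G$ and $\mathcal G'$ be admissible orientations, and suppose that no edge of $\mathcal G'$ points out of a vertex set $D$. Then some admissible orientation has parental set $pa(V,\mathcal G')$ at every $V\in D$, and $pa(V,\mathcal G)\setminus D$ at every $V\notin D$.*

*Proof.* Orient the edges with an endpoint in $D$ as in $\mathcal G'$, and the others as in $\mathcal G$. The parental sets are as stated, and hence admissible. No edge points out of $D$, so a directed cycle would lie inside $D$ or outside $D$. Both are impossible. □

#### A.1.2 Proof of the Equivalence

Write $D_X=D(X,\mathbf S_X)$. The sets $D_X$ of a valid candidate are nested or disjoint, like the tubes of Carr & Devadoss (2006). We use this to combine orientations, starting from the largest set.

*Proof.* (1) ⇒ (2) is immediate.

(2) ⇒ (3). Each set passes the test by Lemma 2. Take an orientation realizing $(\mathbf S_X,\mathbf S_Z)$. In it, $D_X=de(X)$ and $D_Z=de(Z)$ by Lemma 3.

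Suppose that $X$ and $Z$ are not siblings. By acyclicity we may assume $Z\notin D_X$. Then every chordless path from $X$ to $Z$ meets $\mathbf S_X$, and it can do so only at its second vertex. Thus $\mathbf K(X,Z)\subseteq\mathbf S_X$.

If they are siblings, their edge has exactly one direction, say $X\to Z$. Acyclicity gives $D_Z\cap\mathbf S_X=\emptyset$, so every path from $Z$ to $\mathbf S_X$ meets $\mathbf S_Z$.

(3) ⇒ (1). Write $X\lhd Z$ if $D_Z\cap(\mathbf S_X\cup\{X\})=\emptyset$. A vertex outside $D_Z\cup\mathbf S_Z$ has no neighbor in $D_Z$. Therefore

$$X\notin D_Z\cup\mathbf S_Z\quad\Longrightarrow\quad X\lhd Z. \tag{2}$$

**Part 1.** We show that $X\lhd Z$ or $Z\lhd X$ for any two treatments.

If they are not siblings, we may assume $\mathbf K(Z,X)\subseteq\mathbf S_Z$ by (a). A shortest path from $Z$ to $X$ in $\mathcal C-\mathbf S_Z$ would be chordless, so no such path exists. Hence Equation (2) applies.

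If they are siblings, we may assume $X\in\mathbf S_Z$ and $Z\notin\mathbf S_X$. Then $X\notin D_Z$. Suppose that $D_Z$ contains some $V\in\mathbf S_X$, and take a shortest path from $Z$ to $V$ in $\mathcal C-\mathbf S_Z$. It is chordless, it avoids $X$, and its endpoints are siblings of $X$. A maximal run of non-siblings of $X$ on it, together with the two bordering vertices and $X$, would form a chordless cycle of length at least four. So the path lies in $\mathcal C[sib(X)]$, contradicting (b).

**Part 2.** Number the treatments $X_1,\dots,X_k$ so that their sets satisfy $|D_1|\ge\dots\ge|D_k|$. We show that $X_i\lhd X_j$ whenever $i<j$.

By Part 1 we may assume $X_j\lhd X_i$. Then the connected set $D_i$ avoids $\mathbf S_j\cup\{X_j\}$, and in particular $X_i\notin\mathbf S_j$. If $X_i\in D_j$, then $D_i\subseteq D_j\setminus\{X_j\}$, contrary to the numbering. So $X_i\lhd X_j$ by Equation (2).

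**Part 3.** By Lemma 2, each $\mathbf S_j$ is realized by an admissible orientation $\mathcal G_j$. By Lemma 3, no edge of $\mathcal G_j$ points out of $D_j$.

Suppose that an admissible orientation $\mathcal G$ realizes $\mathbf S_1,\dots,\mathbf S_{j-1}$. Apply Lemma 4 to $\mathcal G$, $\mathcal G_j$ and $D_j$. In the resulting orientation, $X_j$ has parental set $\mathbf S_j$. For $i<j$, Part 2 shows that $X_i\notin D_j$, and that the parental set of $X_i$ is $\mathbf S_i\setminus D_j=\mathbf S_i$. Induction on $j$ proves statement (1). □

### A.2 PROOF OF PROPOSITION 1

*Proof.* Without knowledge, a single set is valid exactly when it is complete. Sufficiency therefore follows from Theorem 1.

For necessity, let $X$ and $Z$ be treatments that are not siblings. We claim that $\mathbf K(X,Z)$ is the least set $\mathbf S$ for which $(\mathbf S_X,\mathbf S_Z)=(\mathbf S,\emptyset)$ is valid. If they lie in different components, then $\mathbf K(X,Z)=\emptyset$ and $(\emptyset,\emptyset)$ is valid.

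Otherwise $\mathbf K(Z,X)\ne\emptyset$. By Theorem 1, $(\mathbf S,\emptyset)$ is then valid exactly when $\mathbf S$ is complete and contains $\mathbf K(X,Z)$. Such a set exists, because some DAG realizes $\mathbf S_Z=\emptyset$. So $\mathbf K(X,Z)$ is itself complete, and the claim follows.

The valid pairs are the restrictions of valid candidates. Hence the valid candidates determine $\mathbf K(X,Z)$. □

### A.3 PROOF OF THEOREM 2

*Proof.* The clauses and $\mathcal H$ can be computed in polynomial time (Fang et al., 2022). The set $\mathbf K(X,Z)$ consists of the siblings of $X$ that have a neighbor in the component of $Z$ in $\mathcal C-(\{X\}\cup sib(X))$, so it is found by a graph search. For each treatment we store its neighborhood and the clauses inside it.

**Line 4.** Let $Z$ be the current treatment. Start with $\mathbf L=\emptyset$ and $\mathbf U=sib(Z)$, and process each earlier treatment $X$ as follows.

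- If $X$ and $Z$ are not siblings and $\mathbf K(X,Z)\not\subseteq\mathbf S_X$, add $\mathbf K(Z,X)$ to $\mathbf L$.
- If $Z\in\mathbf S_X$, remove from $\mathbf U$ the component of $X$ in $\mathcal C[sib(Z)\setminus\mathbf S_X]$.
- If $Z\in sib(X)\setminus\mathbf S_X$, add to $\mathbf L$ the vertex $X$ and the second vertices of all chordless paths from $Z$ to $\mathbf S_X$ in $\mathcal C[sib(X)]$.

These updates restate (a) and (b). For the last one, note that every path has a chordless subsequence with the same endpoints, and a chordless path from $Z$ contains only one sibling of $Z$. The second vertices in question are the common siblings of $X$ and $Z$ that lie in $\mathbf S_X$ or have a neighbor in a component of $\mathcal C[sib(X)\setminus(\{Z\}\cup sib(Z))]$ meeting $\mathbf S_X$. Each update thus costs $O(d^2)$.

**Line 5.** We first decide whether some set between $\mathbf L$ and $\mathbf U$ passes Lemma 2, by elimination in the style of Dor & Tarsi (1992). Add $pa(Z,\mathcal H)\cap sib(Z)$ to $\mathbf L$, and start with $\mathbf R=sib(Z)$. While possible, delete a vertex $W\in\mathbf R\setminus\mathbf L$ for which $sib(W)\cap(\mathbf R\cup\{Z\})$ is admissible for $W$.

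The final set $\mathbf R$ satisfies (i), and it satisfies (iii) with the reversed order of deletion. It is contained in every $\mathbf S\supseteq\mathbf L$ satisfying (iii). Otherwise the last vertex of $\mathbf R\setminus\mathbf S$ in the ordering for $\mathbf S$ could still be deleted. So a suitable set exists exactly when $\mathbf R\subseteq\mathbf U$ and $\mathbf R$ is admissible for $Z$.

For each $W$, maintain the number of non-adjacent pairs and clause sets that still prevent its deletion. These have total size $O(d^3+\ell)$, and each is discarded once. The test therefore costs $O(d^3+\ell)$. To list the sets, decide the membership of one sibling at a time, entering only branches that pass the test.

**Correctness and delay.** By Theorem 1, the tuples reached at level $i$ are exactly the valid tuples for $X_1,\dots,X_i$, and each is reached once. A DAG realizing such a tuple supplies an extension to all treatments, so every branch entered leads to an output. Between two outputs there are at most $k$ executions of line 4, each costing $O(kd^2)$, and $O(kd)$ tests. □

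### A.4 PROOF OF THEOREM 3

Subsequences of a path always keep its endpoints. A collider path is *minimal* if its endpoints are non-adjacent and no proper subsequence is a collider path. Every collider path with non-adjacent endpoints has a minimal one as a subsequence. A triple of consecutive vertices is *unshielded* if its outer vertices are non-adjacent.

We use three published facts.

- **(F1)** Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths (Zhao et al., 2005). In particular, all members have the same unshielded colliders.
- **(F2)** Suppose that each edge of a path is directed forward in at least one member. Then some subsequence is a path with the same property whose consecutive triples are all unshielded (Zhang, 2008, Lemma B.1, applied to the complete partial ancestral graph of $\mathfrak M$).
- **(F3)** In a MAG, $\mathbf W$ m-separates $A$ and $B$ if and only if it separates them in the augmented graph of the subgraph induced by $an(\{A,B\}\cup\mathbf W)$ (Richardson & Spirtes, 2002, Theorem 3.18). The augmented graph is an undirected graph determined by that subgraph.

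The definition of an ancestral graph also gives the following rule.

- **(A)** If $U\ast\!\!\to V\to W$ and $U,W$ are adjacent, then $U\ast\!\!\to W$.

#### A.4.1 Technical Lemmas

Write $U\preceq_0V$ if $U$ is an ancestor of $V$ in some member. For adjacent vertices, this means that some member contains $U\to V$.

**Lemma 5** *(i) The relation $\preceq_0$ is transitive.*

*(ii) All members realizing $\mathbf P_X$ have the same set $de(X)$.*

*(iii) A collider path of a member with non-adjacent endpoints $A,B$ has an interior vertex $Q$ with $Q\not\preceq_0A$ and $Q\not\preceq_0B$.*

*Proof.* (i) Let $U\preceq_0V\preceq_0W$ with $U\ne W$. Concatenate the two directed paths, remove loops, and apply (F2). No triple on the resulting path is a collider in any member, since it would then be one in every member. A member that directs the first edge forward therefore directs the whole path forward.

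(ii) A shortest directed path from $X$ to a descendant is chordless, since any chord would be directed forward. Its triples are thus non-colliders in every member. Its first edge points away from $X$ in every member realizing $\mathbf P_X$, so the path is directed in each of them.

(iii) Suppose that $\mathbf W$ m-separates $A$ and $B$, and that $Q\notin\{A,B\}$ is an ancestor of $A$ or $B$ in some member. By (F3) in that member, $\mathbf W\cup\{Q\}$ also m-separates them. This then holds in all members. If (iii) failed, we could add the interior vertices one at a time to a separating set. But a set containing all of them leaves the collider path open. □

The next lemma reduces membership in $\mathfrak M$ to conditions on two arrowheads at a time. Its analysis of chords follows the study of minimal collider paths by Zhao et al. (2005) and Venkateswaran & Perković (2024).

**Lemma 6** *Let $\mathcal M$ be an ancestral graph with the skeleton of $\mathfrak M$. Suppose that*

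*(a) $U\to V$ in $\mathcal M$ implies $U\preceq_0V$; and*

*(b) for each minimal collider path $(V_0,\dots,V_{r+1})$ of $\mathcal M$, some member has both $V_0\ast\!\!\to V_1$ and $V_{r+1}\ast\!\!\to V_r$.*

*Then $\mathcal M$ is a MAG and belongs to $\mathfrak M$.*

*Proof.* By (a), $\mathcal M$ contains every arrowhead shared by all members. Hence (F1) gives the following.

**(P1)** A collider path of a member with non-adjacent endpoints has a subsequence that is a collider path in all members and in $\mathcal M$.

In that subsequence, the vertex next to an endpoint is not a parent of that endpoint in $\mathcal M$. This gives a second property.

**(P2)** No member has a collider path with non-adjacent endpoints whose interior vertices are all parents, in $\mathcal M$, of the same endpoint.

**Part 1.** We prove by induction on $r$ that every minimal collider path $\pi=(V_0,\dots,V_{r+1})$ of $\mathcal M$ is a collider path in every member.

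Choose a member $\mathcal N$ by (b). By (P1) and the minimality of $\pi$, it suffices to show that $\pi$ is a collider path in $\mathcal N$. This is clear for $r=1$, so let $r\ge2$.

In $\mathcal M$, every chord of $\pi$ is directed and has its tail at an interior vertex. Any other chord would give a shorter collider path.

Call $i\in\{1,\dots,r\}$ *bad* if $V_i$ is a non-collider on $\pi$ in $\mathcal N$. For a bad $i$, the vertices $V_{i-1}$ and $V_{i+1}$ are adjacent, by the case $r=1$. Call $i$ *left* if $V_{i-1}\to V_{i+1}$ in $\mathcal M$, and *right* if $V_{i+1}\to V_{i-1}$ in $\mathcal M$.

Let $i$ be left. If $V_m\to V_{i+1}$ in $\mathcal M$ with $m<i$, then $m\ge1$ and $V_{m-1}\ast\!\!\to V_m$. By (A) and the form of the chords, $V_{m-1}$ is either a parent of $V_{i+1}$ or non-adjacent to it. Moving backward, we find $j\le i-2$ such that $V_j$ and $V_{i+1}$ are non-adjacent and

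$$V_{j+1},\dots,V_{i-1}\in pa(V_{i+1},\mathcal M). \tag{3}$$

We have $V_{i+1}\ast\!\!\to V_i$ in $\mathcal N$. For $i=r$, this is the choice of $\mathcal N$. For $i<r$, take a minimal collider subsequence of $(V_j,\dots,V_{i+1})$ in $\mathcal M$. By (3), its last interior vertex is $V_i$, and the induction hypothesis applies to it.

Since $i$ is bad, $\mathcal N$ contains $V_i\to V_{i-1}$. By (A), it also contains $V_{i+1}\ast\!\!\to V_{i-1}$. If there were no bad index strictly between $j$ and $i$, then $(V_j,\dots,V_{i-1},V_{i+1})$ would be a collider path in $\mathcal N$, contradicting (P2).

We have shown that a left index $i$ has a preceding bad index. Moreover, if $h$ is the nearest one, then $V_h,\dots,V_{i-1}$ are parents of $V_{i+1}$ in $\mathcal M$. The mirror statements hold for right indices.

Suppose that a bad index exists. The smallest is then right and the largest is left. So there are consecutive bad indices $h<i$ with $h$ right and $i$ left. In $\mathcal N$ we have $V_h\to V_{h+1}$ and $V_i\to V_{i-1}$, so $i\ge h+2$. In $\mathcal M$ we have

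$$V_{h-1}\ast\!\!\to V_h\to V_{i+1}\qquad\text{and}\qquad V_{i+1}\ast\!\!\to V_i\to V_{h-1}.$$

By (A), an edge between $V_{h-1}$ and $V_{i+1}$ would be a bidirected chord, so these vertices are non-adjacent. But

$$(V_{h-1},V_{h+1},\dots,V_{i-1},V_{i+1})$$

is a collider path in $\mathcal N$ whose interior vertices are parents of $V_{i+1}$ in $\mathcal M$. This contradicts (P2) and completes the induction.

**Part 2.** An inducing path between non-adjacent vertices of $\mathcal M$ would have a minimal collider subsequence. By Part 1, this is a collider path in every member. By (a) and Lemma 5(i), each of its interior vertices is below an endpoint in $\preceq_0$. This contradicts Lemma 5(iii), so $\mathcal M$ is a MAG.

Finally, fix a member $\mathcal N$. By Part 1 and (P1), every minimal collider path of either $\mathcal M$ or $\mathcal N$ is a collider path of the other graph. It is minimal there too, since a shorter minimal subsequence would transfer back. Hence $\mathcal M\in\mathfrak M$ by (F1). □

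#### A.4.2 Proof of the Equivalence

We construct a partial order and read an ancestral graph from it, a device also used by Bernstein et al. (2020).

*Proof.* Only (2) ⇒ (1) needs proof.

**Part 1: a preorder.** Let $D_X$ be the descendant set given by Lemma 5(ii). Define $U\preceq V$ if $U\preceq_0V$ and each of the sets $D_X$ and $D_X\setminus\{X\}$, for $X\in\mathbf X$, that contains $U$ also contains $V$. This is a preorder by Lemma 5(i). We call its equivalence classes *blocks*.

Call an arrowhead *forced* if, for some $X\in\mathbf X$, it occurs in every member realizing $\mathbf P_X$. We record five observations.

- **(O1)** Any two forced arrowheads occur together in some member, by statement (2).
- **(O2)** If $U,V$ are adjacent and $U\not\preceq V$, then the arrowhead at $U$ on their edge is forced. This is clear if $U\not\preceq_0V$. Otherwise, use that $D_X$ and $D_X\setminus\{X\}$ are closed under descendants in every member realizing $\mathbf P_X$.
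- **(O3)** If $U\to V$ belongs to $\mathcal B_d$, then statement (2) shows that the arrowhead at $U$ on this edge is not forced. Hence $U\preceq V$.
- **(O4)** Each treatment $X$ forms a block by itself, because $D_X$ and $D_X\setminus\{X\}$ differ only in $X$. A neighbor $V$ satisfies $X\preceq V$ exactly when $V\notin\mathbf P_X$. Indeed, $V\in\mathbf P_X$ implies $V\notin D_X$. If $V\notin\mathbf P_X$, then for every treatment $Z$, some member realizing $\mathbf P_Z$ has $X\to V$. The arrowhead at $X$ is thus not forced, and (O2) applies.
- **(O5)** No member has an unshielded collider using an edge inside a block. Each direction of such an edge occurs in some member, while unshielded colliders are shared by all members.

**Part 2: ordering a block.** Fix a block $\mathbf B$. Let $\mathbf O$ be the set of vertices $Z$ with $W\not\preceq Z$ for $W\in\mathbf B$. We claim that every non-empty $\mathbf R\subseteq\mathbf B$ contains a vertex $W$ with two properties.

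- **(R1)** No claim $W\to U$ with $U\in\mathbf R$ belongs to $\mathcal B_d$.
- **(R2)** Any two distinct neighbors $U\in\mathbf R$ and $Z\in\mathbf R\cup\mathbf O$ of $W$ are adjacent.

Choose an inclusion-minimal non-empty $\mathbf T\subseteq\mathbf R$ such that every edge between $\mathbf R\setminus\mathbf T$ and $\mathbf T$ has a forced arrowhead at its end in $\mathbf T$. Such a set exists because $\mathbf R$ qualifies. Put $\mathbf I=(\mathbf R\setminus\mathbf T)\cup\mathbf O$. By (O2), every edge between $\mathbf I$ and $\mathbf T$ has a forced arrowhead at its end in $\mathbf T$.

Each $Z\in\mathbf I$ is adjacent to all of $\mathbf T$ or to none of it. Suppose otherwise, and let $\mathbf T'$ be the non-empty proper subset of $\mathbf T$ formed by the non-neighbors of $Z$. Consider adjacent vertices $U\in\mathbf T\setminus\mathbf T'$ and $V\in\mathbf T'$. For some treatment $X$, all members realizing $\mathbf P_X$ have $Z\ast\!\!\to U$. By (O5), they all have $U\to V$, so the arrowhead at $V$ is forced. Thus $\mathbf T'$ also qualifies, contradicting minimality.

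Take a member $\mathcal N$ satisfying $\mathcal B_d$, and choose $W\in\mathbf T$ with no child in $\mathbf T$ in $\mathcal N$. Then (R1) holds for $U\in\mathbf T$ by this choice, and for $U\in\mathbf R\setminus\mathbf T$ by (O3). For (R2) there are three cases.

- If $U,Z\in\mathbf T$, both edges have arrowheads at $W$ in $\mathcal N$. So $U$ and $Z$ are adjacent by (O5).
- If $U,Z\in\mathbf I$, both arrowheads at $W$ are forced. So $U$ and $Z$ are adjacent by (O1) and (O5).
- If exactly one lies in $\mathbf I$, it is adjacent to $W$ and hence to all of $\mathbf T$.

This proves the claim. Starting from $\mathbf R=\mathbf B$, repeatedly remove such a vertex $W$ and place it after all the vertices that remain. This orders the block.

**Part 3: the graph.** Refine $\preceq$ to a partial order by using these orders inside the blocks. On the skeleton of $\mathfrak M$, direct an edge from the smaller endpoint to the larger, and make it bidirected if the endpoints are incomparable.

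The resulting graph $\mathcal M$ is ancestral and satisfies condition (a) of Lemma 6. It realizes every $\mathbf P_X$ by (O4). It satisfies $\mathcal B_d$ by (O3) and (R1).

It remains to check condition (b). Let $(V_0,\dots,V_{r+1})$ be a minimal collider path of $\mathcal M$. Suppose that $V_1\preceq V_0$. Since $V_0\ast\!\!\to V_1$, the two vertices lie in one block, with $V_0$ earlier. Let $\mathbf R$ be the set from which $V_1$ was removed. Then $V_0\in\mathbf R$, and $V_2\ast\!\!\to V_1$ gives $V_2\in\mathbf R\cup\mathbf O$. By (R2), $V_0$ and $V_2$ are adjacent.

It follows that $r\ge2$ and $V_1\leftrightarrow V_2$. So $V_2$ is incomparable with the whole block of $V_1$, and $V_0\leftrightarrow V_2$. Omitting $V_1$ gives a shorter collider path, a contradiction.

Hence $V_1\not\preceq V_0$, and symmetrically $V_r\not\preceq V_{r+1}$. Now (O2) and (O1) give condition (b). By Lemma 6, $\mathcal M\in\mathfrak M$. □

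### A.5 PROOF OF PROPOSITION 2

*Proof of (1).* Take a complete graph on $X_1,\dots,X_k,A_1,\dots,A_k,V$, and add a vertex $T$ adjacent exactly to $A_1,\dots,A_k$. For each $j$, let $\mathcal M_j$ have the following directed edges:

- $X_i\to V$ and $X_i\to A_m$, for all $i\ne j$ and $m\ne i$;
- $V\to A_j$;
- $A_m\to T$, for all $m$.

All other edges are bidirected. The directed edges in the complete part form a strict partial order, and all edges at $T$ are directed into $T$. So $\mathcal M_j$ is ancestral. Every non-adjacent pair contains $T$, and no collider path ends at $T$. Hence the $\mathcal M_j$ are MAGs, and they lie in one class by (F1).

Let the claim be that $V$ is an ancestor of $T$, and put $\mathbf P_{X_i}=\{A_i\}\cup\{X_m:m\ne i\}$. Then $\mathcal M_j$ satisfies the claim and realizes $\mathbf P_{X_i}$ for every $i\ne j$. A member realizing all $k$ sets has $A_i\ast\!\!\to X_i\to V$ for every $i$, and hence $A_i\ast\!\!\to V$ by (A). In that member $V$ has no child, so the claim fails. □

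*Proof of (2).* We adapt a gadget from the reduction of Wang & Zhou (2026). The skeleton has three layers.

- The first has vertices $A,K,R,S$ and edges $AK,KR,KS,RS$.
- The second is a triangle $Z_1,Z_2,Z_3$. In addition, $Z_1$ is adjacent to $A,K,R$; $Z_2$ is adjacent to $A,K,S$; and $Z_3$ is adjacent to $A$.
- The third is a vertex $B$ adjacent to all others.

We define $\mathcal M_1,\mathcal M_2,\mathcal M_3$. All contain $K\to R$ and $K\to S$. The other two edges of the first layer are oriented as follows.

| | $\mathcal M_1$ | $\mathcal M_2$ | $\mathcal M_3$ |
|---|---|---|---|
| $AK$ | $A\to K$ | $A\to K$ | $K\to A$ |
| $RS$ | $S\to R$ | $R\to S$ | $R\to S$ |

The triangle is bidirected. Let $D_j$ consist of $Z_j$ and the descendants of $A$ within the first layer of $\mathcal M_j$. An edge between $U$ and a vertex $V$ of a later layer is $U\leftrightarrow V$ if $U\in D_j$ and $V\notin D_j$, and is $U\to V$ otherwise.

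No directed edge leaves $D_j$, leads to an earlier layer, or lies within the triangle. So $\mathcal M_j$ is ancestral, and $A$ is not an ancestor of $B$ in it.

At each first-layer vertex, the neighbors whose edges have an arrowhead there form a complete set. Leaving out $B$, these sets are:

| | at $A$ | at $K$ | at $R$ | at $S$ |
|---|---|---|---|---|
| $\mathcal M_1$ | $Z_2,Z_3$ | $A,Z_2$ | $K,S$ | $K,Z_2$ |
| $\mathcal M_2$ | $Z_1,Z_3$ | $A,Z_1$ | $K,Z_1$ | $K,R$ |
| $\mathcal M_3$ | $K,Z_1,Z_2$ | none | $K$ | $K,R$ |

The vertex $B$ is adjacent to everything and carries only arrowheads. The minimal collider paths containing $B$ are therefore the unshielded triples centered at $B$.

Consider a minimal collider path avoiding $B$. Once $B$ is removed, every mark at a $Z_i$ is an arrowhead. Suppose that a first-layer vertex is interior. Its two neighbors on the path are adjacent, by the table. Each is a $Z_i$ or an endpoint, because first-layer edges are directed. The chord between them then joins the endpoints or gives a shorter collider path, a contradiction. So all interior vertices are among $Z_1,Z_2,Z_3$.

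It follows that the three graphs have the same minimal collider paths. None is inducing, since an interior vertex has no proper descendant other than $B$, and $B$ is never an endpoint. By (F1), the three graphs are Markov equivalent MAGs.

Let the claim be that $A$ is not an ancestor of $B$. Let $\mathbf P_{Z_i}$ consist of all neighbors of $Z_i$ except $B$. Then $\mathcal M_j$ satisfies the claim and realizes $\mathbf P_{Z_i}$ for both $i\ne j$.

Suppose that a member satisfies the claim and realizes all three sets. It has $Z_i\to B$ for every $i$, so no descendant of $A$ is a parent of any $Z_i$. It also has no unshielded collider centered in the first layer. Hence $Z_3\ast\!\!\to A$ gives $A\to K$, and then $K\to R$ and $K\to S$. Now $Z_1\ast\!\!\to R$ gives $R\to S$, while $Z_2\ast\!\!\to S$ gives $S\to R$. This is a contradiction. □
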